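Claude

*Autonomous unpublished manuscript*

Research Article

# A Quartic Growth Threshold for BFGS Secant Filter Algorithms on Strongly Convex Problems with Linear Constraints

The inexact secant algorithms of Wang and Cai form their secant pair at the end of the full horizontal step, even when the filter line search rejects that step. We determine how far their convergence theory can be freed from assumptions on the iterates and matrices. We treat the BFGS versions with linear constraints and a feasible starting point, for objectives that are strongly convex on the feasible set and have a locally Lipschitz Hessian. If the objective grows at most like $\|x\|^4$, all three algorithms converge globally and Q-superlinearly. The exponent 4 cannot be raised when there are at least three degrees of freedom and the line search parameters satisfy $2(1-\beta)\varsigma\le1$, as the published values do. In that case, for every $q>4$, we construct a $C^\infty$ strongly convex objective of growth $O(\|x\|^q)$ on which all three algorithms converge to a nonstationary point. For the same parameters, failure occurs with two degrees of freedom when $q>(7+\sqrt{17})/2$. With one degree of freedom no growth condition is needed.

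## 1. Introduction

We study secant methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. The number of degrees of freedom is $p=n-m$.

Wang and Cai [1], following [2], combine the secant methods of Fontecilla [3] with the filter line search of Wächter and Biegler [4]. Their superlinear convergence theorem is conditional. It assumes that the iterates converge, and that the matrices $W_k$ are bounded, are uniformly positive definite on the tangent space, and satisfy a Dennis–Moré condition. These are properties of a run, so it is natural to ask on which problems they can be dropped.

Strongly convex problems with linear constraints are the obvious candidates. For the usual unconstrained BFGS method, Powell [5] proved convergence on convex functions with bounded level sets under a Wolfe search. Byrd and Nocedal [6] proved it on strongly convex functions under backtracking. Neither result restricts the growth of the objective outside the initial level set. Explicit rates are given in [7] for a Lipschitz gradient, and linear constraints are treated in [8]. The BFGS counterexamples of Dai [9], Mascarenhas [10], and Diao [11] are nonconvex. The strongly convex counterexample of Liu et al. [12] concerns DFP and has a non-Lipschitz Hessian.

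The algorithms of [1] differ from the usual method in one detail. They evaluate the gradient difference at the end of the full horizontal step, whatever step size is accepted. That point can lie far outside the level set. We show that, as a result, convergence from a feasible start depends on the growth of $f$ at infinity. Quartic growth is sufficient (Theorem 1). If $p\ge3$ and the Armijo constant $\beta$ and backtracking factor $\varsigma$ satisfy $2(1-\beta)\varsigma\le1$, no higher power is sufficient (Theorem 2). The objectives in the counterexamples are exactly quadratic near the initial level set. To our knowledge, neither half of this threshold has been proved before.

Some of the tools come from earlier work. The potential in Section 3 is inspired by the trace–determinant function of [6], and its monotonicity on quadratics reflects an eigenvalue property found by Fletcher [13]. Once the steps are known to be bounded, we finish with two theorems of [6]. Prescribing an orbit and then interpolating an objective is the strategy of [9–12].

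Section 2 recalls the algorithms and reduces them to an iteration in $\mathbb R^p$. Section 3 proves convergence under quartic growth. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Algorithms

Norms are Euclidean, $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $A_k=\nabla c(x_k)$. With the line search included, the scheme of [1] is

$$
\begin{aligned}
&W_k\hat u_k=-\nabla_x\mathcal L(x_k,\lambda_{k+1})+r_k,\qquad \|r_k\|\le\eta_k\|c_k\|,\\
&u_k=P_k\hat u_k,\qquad x_{k+1}=x_k+\alpha_k(u_k-A_k^\dagger c_k),\\
&\tilde y_k=\nabla_x\mathcal L(x_k+u_k,\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_{k+1}),\\
&W_{k+1}=W_k-\frac{W_ku_ku_k^TW_k}{u_k^TW_ku_k}+\frac{\tilde y_k\tilde y_k^T}{\tilde y_k^Tu_k},\qquad W_0=I.
\end{aligned}\tag{2}
$$

Here $A_k^\dagger$ is a right inverse of $A_k^T$. Writing $\Sigma_k=A_k^TW_k^{-1}A_k$, the three variants are as follows.

(i) ALG 1: $\lambda_{k+1}=-\Sigma_k^{-1}A_k^TW_k^{-1}\nabla f(x_k)$ and $P_k=I$.

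(ii) ALG 2: $\lambda_{k+1}=-(A_k^TA_k)^{-1}A_k^T\nabla f(x_k)$ and $P_k=I-W_k^{-1}A_k\Sigma_k^{-1}A_k^T$.

(iii) ALG 3: $\lambda_{k+1}=\Sigma_k^{-1}(c_k-A_k^TW_k^{-1}\nabla f(x_k))$ and $P_k=I-A_k(A_k^TA_k)^{-1}A_k^T$.

The step size comes from the filter search in Algorithm 1 of [1], with $\beta\in(0,1/2)$ and $\varsigma\in(0,1)$. We work in exact arithmetic with stopping tolerance zero. We do not use the optional jump to restoration for ill-conditioned systems. It could not help at a feasible point, since restoration must strictly reduce the constraint violation.

From now on $c$ is affine, $A=\nabla c$ has full column rank, and $c(x_0)=0$. Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and put $F(z)=f(x_0+Zz)$. With $g_k=\nabla F(z_k)$, consider the iteration

$$
\begin{aligned}
&s_k=-H_kg_k,\qquad z_{k+1}=z_k+\alpha_ks_k,\qquad y_k=\nabla F(z_k+s_k)-g_k,\\
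&H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{s_ky_k^T}{y_k^Ts_k}.
\end{aligned}\tag{3}
$$

Define

$$B_k=H_k^{-1},\qquad a_k=-g_k^Ts_k=s_k^TB_ks_k,\qquad \nu_k=\|s_k\|^2/a_k.$$

The step size $\alpha_k$ is the largest $\alpha\in\{1,\varsigma,\varsigma^2,\dots\}$ such that

$$F(z_k+\alpha s_k)\le F(z_k)-\beta\alpha a_k. \tag{4}$$

We recall the standard identities

$$B_{k+1}=B_k-\frac{g_kg_k^T}{a_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad \det B_{k+1}=\frac{y_k^Ts_k}{a_k}\det B_k. \tag{5}$$

**Lemma 1.** *If $F$ is strongly convex, each of ALG 1–3 generates $x_k=x_0+Zz_k$ and $Z^TW_kZ=B_k$, where $z_k$ and $B_k$ follow (3)–(4) from $z_0=0$ and $B_0=I$.*

*Proof.* Suppose that $c_k=0$ and $W_k\succ0$. Then $r_k=0$. The identity

$$W_k^{-1}-W_k^{-1}A\Sigma_k^{-1}A^TW_k^{-1}=Z(Z^TW_kZ)^{-1}Z^T$$

gives $u_k=Zs_k$ in all three variants, so every trial point is feasible.

At a feasible iterate, the switching condition of [1] holds along any descent direction and the minimal step size is zero. The initial filter excludes only infeasible points, and it is never augmented. The search therefore reduces to (4).

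Finally, $Z^T\tilde y_k=y_k$ and $y_k^Ts_k>0$. Hence $W_{k+1}\succ0$, and $Z^TW_{k+1}Z$ is given by (5). $\square$

Step 10 of Algorithm 1 in [1] evaluates the gradient difference with $\lambda_k$ and multiplies it by $P_k$. Lemma 1 also covers this version. The multiplier cancels because $c$ is affine, and $Z^TP_k=Z^T$ for ALG 1 and ALG 3. For ALG 2, induction shows that $W_kA=A$, so its projection is the orthogonal one.

## 3. Convergence Analysis

### 3.1. Assumptions G

G1. $F$ is twice continuously differentiable, $\nabla^2F$ is locally Lipschitz, and $\nabla^2F\succeq\mu I$ on $\mathbb R^p$ for some $\mu>0$.

G2($q$). There is a constant $C$ such that $F(z)\le C(1+\|z\|^q)$ on $\mathbb R^p$.

In this section $z_0$ and $B_0\succ0$ are arbitrary, and the run does not terminate. Under G1 the iterates stay in the compact level set $\{F\le F(z_0)\}$. The letter $C$ denotes positive constants independent of $k$. The main task is to bound $H_k$.

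**Lemma 2.** *Under G1,*

$$F(z_k)-F(z_{k+1})\ge C^{-1}\min\{a_k,\ a_k^2/\|s_k\|^2\}. \tag{6}$$

*In particular, the minimum tends to zero.*

*Proof.* If $\alpha_k<1$, the step size $\alpha_k/\varsigma$ was rejected. The rejected point lies in a fixed bounded set, because $\alpha_k\|s_k\|$ is at most the diameter of the level set. Taylor's formula on that set gives $(1-\beta)a_k\le C\alpha_k\|s_k\|^2$. Now use (4). $\square$

The growth condition enters only through the next estimate.

**Lemma 3.** *Under G1 and G2(4), there is a constant $C_0$ such that*

$$\det(I+H_{k+1})\le C_0\Big(\frac1{\nu_k}+\frac{a_k}{\|s_k\|}\Big)\det(I+H_k). \tag{7}$$

*Proof.* Drop the index and put $Y=y^Ts\ge\mu\|s\|^2$. For any $w$, convexity gives

$$F(z+w)\ge F(z+s)+(g+y)^T(w-s)\ge F(z)+g^Tw+y^Tw-Y.$$

Since $z$ lies in a compact set, G2(4) implies $y^Tw\le Y+C(\|w\|^2+\|w\|^4)$. Take $w$ in the direction of $y$, with length $Y^{1/2}$ if $Y\le1$ and length $Y^{1/4}$ otherwise. This yields $\|y\|^2/Y\le C(1+Y^{1/2})$.

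We have $\det(I+H)=\det(B+I)/\det B$. By (5), the ratio of the two determinants in (7) is at most

$$\Big(1+\frac{\|y\|^2}{Y}\Big)\frac aY\le C\,a\,(Y^{-1}+Y^{-1/2}).$$

The bound $Y\ge\mu\|s\|^2$ completes the proof. $\square$

By Lemmas 2 and 3, late steps with large $\nu_k$ decrease $\det(I+H_k)$. The other steps may increase it. We therefore need a potential that decreases at those steps and differs from $\log\det(I+H_k)$ by a bounded amount, even when $B_k$ is huge.

For $h>0$ and $0<\varepsilon\le1/2$, set

$$\hat h=(1-\varepsilon)h+\varepsilon,\qquad \varphi_\varepsilon(h)=\log\frac{(1+\hat h)^2}{\hat h},\qquad \varphi(h)=\operatorname{av}_\varepsilon\varphi_\varepsilon(h).$$

Here $\operatorname{av}_\varepsilon$ is the average under the probability measure on $(0,1/2]$ that gives $(0,t]$ the mass $(2t)^{1/4}$. Direct calculation shows that

$$|h\varphi_\varepsilon'(h)|\le1,\qquad |\varphi_\varepsilon(h)-\log(1+h)|\le\log2+\log(1+1/\varepsilon). \tag{8}$$

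Let $\Phi_k$ be the sum of $\varphi$ over the eigenvalues of $\nabla^2F(z_k)H_k$, and let $b_k=g_k^T(B_k+I)^{-1}g_k$. The last bound in (8) has a finite average, so

$$|\Phi_k-\log\det(I+H_k)|\le C,\qquad 0<b_k\le C. \tag{9}$$

**Lemma 4.** *Suppose G1 holds and $\bar\nu\ge1$. There is $\gamma\in(0,1]$ such that*

$$\Phi_{k+1}+\gamma b_{k+1}^{1/4}\le\Phi_k+\gamma b_k^{1/4}$$

*for all sufficiently large $k$ with $\nu_k\le\bar\nu$.*

*Proof.* We consider only indices with $\nu_k\le\bar\nu$, and constants may depend on $\bar\nu$. Along these indices, Lemma 2 gives $a_k\to0$ and hence $s_k\to0$. The Cauchy–Schwarz inequality gives $a_k^2\le b_k(a_k+\|s_k\|^2)$, so

$$\|s_k\|^2\le Cb_k. \tag{10}$$

Fix $k$, drop the index, and change variables linearly so that $\nabla^2F(z_k)=I$. This preserves (3), (4), $\Phi_k$, and $\Phi_{k+1}$. It changes norms and $b_{k+1}$ by bounded factors only, which does not affect the statements (11) and (13) below. In the new variables, $y=s+O(\|s\|^2)$ and $\nabla^2F(z_{k+1})=I+O(\|s\|)$.

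*Step 1: comparison with an exact update.* Put $e=s/\|s\|$, $Q=I-ee^T$, and $H^\circ=QHQ+ee^T$. Thus $H^\circ$ is the update of $H$ with the pair $(s,s)$. We have $H_{k+1}=XH^\circ X^T$, where

$$X=V+\|s\|(y^Ts)^{-1/2}ee^T=I+O(\|s\|).$$

By the minimax principle, a congruence by $I+O(\|s\|)$ multiplies each eigenvalue by $1+O(\|s\|)$. The first bound in (8) therefore gives

$$\Phi_{k+1}\le\Phi_k-\operatorname{av}_\varepsilon D(\varepsilon)+C\|s\|,\qquad D(\varepsilon):=\operatorname{tr}\varphi_\varepsilon(H)-\operatorname{tr}\varphi_\varepsilon(H^\circ). \tag{11}$$

*Step 2: a formula for $D(\varepsilon)$.* Put $\hat H=(1-\varepsilon)H+\varepsilon I$, $\hat B=\hat H^{-1}$, and $K=\hat B+I$. Define

$$\hat g=-\hat Bs,\qquad \hat a=s^T\hat Bs,\qquad \hat\nu=\|s\|^2/\hat a,\qquad \hat\tau=1-\hat g^TK^{-1}\hat g/\hat a.$$

The matrix $(1-\varepsilon)H^\circ+\varepsilon I=Q\hat HQ+ee^T$ is the update of $\hat H$ with $(s,s)$. Call its inverse $\hat B^\circ$. By (5),

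$$\det\hat B^\circ=\hat\nu\det\hat B,\qquad \hat B^\circ+I=\tilde K+ee^T,\qquad \tilde K:=K-\hat g\hat g^T/\hat a\succeq I.$$

Since $\tilde Ke=e$ and $\det\tilde K=\hat\tau\det K$, we get $\det(\hat B^\circ+I)=2\hat\tau\det K$. Moreover, $\operatorname{tr}\varphi_\varepsilon(H)=2\log\det K-\log\det\hat B$. Hence

$$D(\varepsilon)=\log\frac{\hat\nu}{4\hat\tau^2}=\log\frac{(1+\hat\nu)^2}{4\hat\nu}+2\log\frac{\hat\nu}{(1+\hat\nu)\hat\tau}. \tag{12}$$

The inequality $\hat a^2\le(\hat g^TK^{-1}\hat g)(s^TKs)$ says that $\hat\tau\le\hat\nu/(1+\hat\nu)$. Both terms on the right of (12) are thus nonnegative. In addition, $D(\varepsilon)\to0$ forces $(\hat\nu,\hat\tau)\to(1,1/2)$.

*Step 3: a small decrement implies progress.* We claim that for every $\eta>0$ there are $\theta\in(0,1]$ and $C$ such that, for all large $k$ and all $\varepsilon\in(0,1/2]$,

$$D(\varepsilon)\le\theta\quad\Longrightarrow\quad b_{k+1}\le\eta\|s\|^2+C\varepsilon. \tag{13}$$

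For every $w$, (5) gives $w^TB_{k+1}w\ge\min_t(w-ts)^TB(w-ts)$. Since $B\succeq\hat B/2$, it follows that $B_{k+1}+I\succeq\tilde K/2\succeq\hat\tau K/2$. For small $\theta$ we have $\hat\tau\ge1/4$. It thus suffices to bound $\|g_{k+1}\|_*$, where $\|w\|_*^2=w^TK^{-1}w$. Write

$$g_{k+1}=(\hat g+s)+(g-\hat g)+(g_{k+1}-g-s).$$

For the first term, $\hat g+s=Ks+2\hat g$ gives

$$\|\hat g+s\|_*^2=\hat a\,(1+\hat\nu-4\hat\tau).$$

This is an arbitrarily small multiple of $\|s\|^2$ when $\theta$ is small.

For the second term, $\hat H(g-\hat g)=\varepsilon(g+s)$ and $\hat B\preceq I/\varepsilon$ give

$$\|g-\hat g\|_*^2\le(g-\hat g)^T\hat H(g-\hat g)\le C\varepsilon.$$

This also implies $|a-\hat a|=|s^T(g-\hat g)|\le C(\hat a\varepsilon)^{1/2}$.

The third term is $O(\|s\|^2)$ if $\alpha_k=1$. If $\alpha_k<1$, it is $O(\|s\|)$, and rejection of the unit step gives $(1-\beta)a<(\tfrac12+O(\|s\|))\|s\|^2$. Since $\beta<1/2$ and $\hat\nu$ is close to 1, we then have $\hat a-a\ge\|s\|^2/C$. The bound on $|a-\hat a|$ now gives $\|s\|^2\le C\varepsilon$. This proves (13).

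*Step 4: averaging.* Return to the original variables. By (10) and (13), there are $\theta\in(0,1]$ and $C_1\ge\max\{1,\sup_jb_j\}$ such that

$$D(\varepsilon)\le\theta\quad\Longrightarrow\quad b_{k+1}\le b_k/32+C_1\varepsilon.$$

Put $\gamma=\theta C_1^{-1/4}$. If $b_{k+1}>b_k/16$, then $D(\varepsilon)>\theta$ for all $\varepsilon\le b_{k+1}/(2C_1)$, and so $\operatorname{av}_\varepsilon D\ge\gamma b_{k+1}^{1/4}$. Otherwise, $b_{k+1}^{1/4}\le b_k^{1/4}/2$. In both cases, (11) yields

$$\Phi_{k+1}+\gamma b_{k+1}^{1/4}\le\Phi_k+\tfrac12\gamma b_k^{1/4}+C\|s_k\|.$$

By (10) and $s_k\to0$, the last term is eventually at most $\tfrac12\gamma b_k^{1/4}$. $\square$

We use two results of Byrd and Nocedal [6, Theorems 2.1 and 3.2]. They hold for any sequence of BFGS updates with $B_0\succ0$ and $y_k^Ts_k>0$.

(BN1) Suppose $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Ts_k$ is bounded. Then there is $C$ such that, for every $k$, at least half of the indices $j\le k$ satisfy

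$$\|s_j\|\,\|B_js_j\|\le C\,s_j^TB_js_j,\qquad C^{-1}\le s_j^TB_js_j/\|s_j\|^2\le C.$$

(BN2) Suppose $M\succ0$ and $\sum_k\|y_k-Ms_k\|/\|s_k\|<\infty$. Then $B_k$ and $B_k^{-1}$ are bounded, and $(B_k-M)s_k=o(\|s_k\|)$.

**Theorem 1.** *Suppose G1 holds, and either G2(4) holds or $p=1$. Let $\beta\in(0,1/2)$ and $\varsigma\in(0,1)$. From any $z_0$ and $B_0\succ0$, iteration (3)–(4) either terminates at the minimizer $z^*$ or converges to it Q-superlinearly. In the latter case $B_k$ and $H_k$ are bounded, and $\alpha_k=1$ for all large $k$. Hence, for full-rank linear constraints and a feasible start, ALG 1–3 with BFGS terminate at the solution of (1) or converge to it Q-superlinearly.*

*Proof.* We first bound $H_k$. If $p=1$, then $H_{k+1}=s_k/y_k\le1/\mu$.

Suppose G2(4) holds. By (9) there is $C_2$ such that, for every $\gamma\in(0,1]$, the quantity $\Theta_k=\Phi_k+\gamma b_k^{1/4}$ lies within $C_2$ of $\log\det(I+H_k)$. Choose $\bar\nu=\max\{1,2C_0e^{2C_2}\}$, and take $\gamma$ from Lemma 4.

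Along the indices with $\nu_k>\bar\nu$, Lemma 2 gives $a_k/\|s_k\|\to0$. For large such $k$, Lemma 3 gives

$$\Theta_{k+1}-\Theta_k\le2C_2+\log(2C_0/\bar\nu)\le0.$$

Lemma 4 covers the other indices. Thus $\Theta_k$ is eventually nonincreasing, and $H_k$ is bounded.

All segments $[z_k,z_k+s_k]$ now lie in one compact set, so (BN1) applies. At the indices that it provides, (6) gives a decrease of at least $\|g_j\|^2/C$. By strong convexity, $z_k\to z^*$ R-linearly.

Since $\|s_k\|\le C\|z_k-z^*\|$, (BN2) applies with $M=\nabla^2F(z^*)$. It follows that $F(z_k+s_k)-F(z_k)=-(\tfrac12+o(1))a_k$, so eventually $\alpha_k=1$. Then

$$g_{k+1}=(M-B_k)s_k+o(\|s_k\|)=o(\|z_k-z^*\|),$$

which gives the Q-superlinear rate. The last assertion follows from Lemma 1. $\square$

## 4. Counterexamples

We first explain the idea informally. An eigenvalue $h\gg1$ of $H_k$ produces a trial step of length about $h$. At that distance, a convex function of growth order $q$ can have $y^Ts\approx h^2$ and $\|y\|\approx h^{2-2/q}$. The update then creates an eigenvalue of size $h^{2-4/q}$, which exceeds $h$ when $q>4$. It also creates a tiny eigenvalue. One very short step repairs the tiny eigenvalue and keeps the large one, and the cycle repeats.

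Throughout this section,

$$2(1-\beta)\varsigma\le1. \tag{14}$$

This holds whenever $\varsigma\le1/2$, and in particular for the values $\beta=0.3$, $\varsigma=0.5$ used in [1].

We assume that either $p=3$ and $q>4$, or $p=2$ and $q>(7+\sqrt{17})/2$. Choose $\kappa\in(1,2)$ and an integer $J\ge1$ with

$$q(2-\kappa)>4,\qquad 2\kappa^{J+1}>2+\kappa.$$

For $p=2$ we take $J=1$, which is possible because we can choose $\kappa>(1+\sqrt{17})/4$. Then fix $\eta\in(0,1/10)$ so small that

$$(q-1)(2-\kappa-3\eta)>2+\kappa+3\eta,\qquad (2-2\eta)\kappa^{J+1}>2+\kappa+3\eta. \tag{15}$$

The next lemma supplies target directions $n_k$ for the iterates and $\bar e_k$ for the long steps. Its last property will allow a convex interpolation.

**Lemma 5.** *There are $\xi\in(0,1)$, $c_0>0$, numbers $\delta_k$ and unit vectors $\bar e_k\in\mathbb R^p$ for $k\ge0$, and unit vectors $n_k\in\mathbb R^p$ for $k\ge-1$, such that:*

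*(a) $\bar e_k\perp n_k$ and $n_{k-1}=(1-\delta_k^2)^{1/2}n_k-\delta_k\bar e_k$;*

*(b) $\delta_k\ge c_0\xi^k$, $\sum_k\delta_k\le1/8$, and $|\bar e_k^T\bar e_{k+1}|\ge1/3$;*

*(c) $n_k^T\bar e_j\le-c_0\xi^j$ whenever $k\ge0$, $0\le j\le k+J$, and $j\ne k$.*

*Proof.* Regard $\mathbb R^{p-1}$ as $\mathbb C$ if $p=3$ and as the real axis if $p=2$, with inner product $\langle t,d\rangle=\operatorname{Re}(t\bar d)$. If $p=3$, take an odd $r>J$ and put $\zeta=-\exp(i\pi/r)$, a primitive $r$th root of unity. If $p=2$, put $\zeta=-1$.

Let $d$ be the normalization of $1-1/(\xi\zeta)$. At $\xi=1$ it equals $\exp(-i\pi/(2r))$ or $1$, respectively. In both cases, 1 is the unique maximizer of $\langle\cdot,d\rangle$ among the powers of $\zeta$, and the maximum is positive. Also $\zeta^l\ne1$ for $-J\le l\le-1$. Hence, for a fixed $\xi<1$ close to 1,

$$\sup\{\langle(\xi\zeta)^l-1,d\rangle:\ l\ge-J,\ l\ne0\}<0. \tag{16}$$

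Indeed, the finitely many negative $l$ are handled by continuity. For $l\ge1$ we have $\langle(\xi\zeta)^l,d\rangle\le\xi\langle1,d\rangle$.

Put $t_k=\varepsilon(\xi\zeta)^k$ and $n_k=(t_k,1)/\|(t_k,1)\|$, and define $\delta_k>0$ and $\bar e_k$ by (a). As $\varepsilon\to0$, uniformly in $j$,

$$\delta_j\bar e_j=(t_j-t_{j-1},0)+O(\varepsilon^2\xi^{2j}).$$

Thus $\delta_j$ has exact order $\varepsilon\xi^j$, and $\bar e_j=(\zeta^jd,0)+O(\varepsilon\xi^j)$. Since $|\operatorname{Re}\zeta|\ge1/2$, (b) holds for small $\varepsilon$. For $k\ge j-J$,

$$n_k^T\bar e_j=(n_k-n_j)^T\bar e_j=\varepsilon\xi^j\langle(\xi\zeta)^{k-j}-1,d\rangle+O(\varepsilon^2\xi^{2j}).$$

With (16), this gives (c) for a small fixed $\varepsilon$. $\square$

Let $F_0(z)=\|z\|^2/2$. For this function, (4) is equivalent to

$$\alpha\nu_k\le2(1-\beta). \tag{17}$$

A *modified run* is a sequence that follows (3)–(4) for $F_0$, except that each $y_{2k}$ may be any vector with $y_{2k}^Ts_{2k}>0$. For such a run, write $L_k=\|s_{2k}\|$ and $\Delta_k=y_{2k}-s_{2k}$. Given $T>1$, put $T_k=T^{\kappa^k}$.

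**Lemma 6.** *For every sufficiently large $T$, there is a modified run with $H_0\succeq I$ in which $z_j$ converges, $1/2\le\|z_j\|\le1$, and $\alpha_{2k+1}=1$. Moreover,*

$$T_k^{2-2\eta}\le L_k\le T_k^{2+2\eta},\qquad \|\Delta_k\|\le T_k^{\kappa+\eta}L_k,\qquad \Delta_k^Ts_{2k}=L_k^2, \tag{18}$$

$$\Delta_k^Ts_{2j}<0\qquad(0\le j\le k+J,\ j\ne k). \tag{19}$$

*Proof.* Start from

$$z_0=n_{-1},\qquad H_0=I+(h_0-1)\bar e_0\bar e_0^T,\qquad h_0\in I_0=[T^{2-\eta/2},T^{2+\eta/2}].$$

We select $h_0$ by nested intervals.

Constants below are independent of $k$, $T$, and $h_0$, and $o(1)$ is uniform as $T\to\infty$. The symbol $E_k$ denotes a factor $\exp(C(k+1)^2)$, where $C$ may change between occurrences. For any fixed $C$ and $\vartheta>0$, we have $E_k\le T_k^\vartheta$ for all $k$ once $T$ is large. Only finitely many such constants occur, and none enters the induction hypotheses. One choice of $T$ therefore serves all $k$.

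Define

$$\psi_k(z)=-\frac{z-(n_k^Tz)n_k}{\|z-(n_k^Tz)n_k\|}.$$

Then $\psi_k(n_{k-1})=\bar e_k$, and exact minimization of $F_0$ from $z$ along $\psi_k(z)$ ends at $(n_k^Tz)n_k$.

We construct compact intervals $I_0\supset I_1\supset\cdots$ such that the run up to $(z,H)=(z_{2k},H_{2k})$ depends continuously on $h_0\in I_k$ and has the following properties.

(i) $1-4\sum_{j<k}\delta_j\le\|z\|\le1$ and $\big\|z/\|z\|-n_{k-1}\big\|\le T_k^{-1/4}$.

(ii) $H=hvv^T+N$, where $\|v\|=1$, $\|v-\psi_k(z)\|\le T_k^{-3/4}$, and $0\preceq N\preceq(2-2^{-k})I$.

(iii) $T_k^{2-\eta}\le h\le T_k^{2+\eta}$. At one endpoint of $I_k$ we have $h\le T_k^{2-\eta/4}$, and at the other $h\ge T_k^{2+\eta/4}$.

(iv) $\det H/\|H\|\ge\prod_{j=1}^k(10^{-4}\delta_j^2)$.

These hold for $k=0$. Assume them for some $k$. By Lemma 5(b), $\delta_k$, $\delta_{k+1}$, and the product in (iv) are at least $1/E_k$.

*Step 1: the long step.* Put $s=-Hz$, $L=\|s\|$, $e=s/L$, and $\sigma=-e^Tz$. By (i) and (ii),

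$$\psi_k(z)=\bar e_k+O(E_kT_k^{-1/4}),\qquad -v^Tz=(1+o(1))\|z\|\delta_k.$$

Since $s=-h(v^Tz)v-Nz$, we obtain

$$e=v+O(E_k/h),\qquad \sigma=(1+o(1))\|z\|\delta_k,\qquad \nu:=L/\sigma=(1+o(1))h. \tag{20}$$

This gives the bounds on $L_k$ in (18).

Let $Q=I-ee^T$ and $G=QHQ$. From $Qs=0$ we get $h\|Qv\|^2=\|QNz\|^2/(h(v^Tz)^2)\le E_k/h$. Therefore

$$\|G\|\le2-2^{-k-1}. \tag{21}$$

The determinant of $G$ on $e^\perp$ is

$$D=(e^TH^{-1}e)\det H=\det H/\nu\ge\det H/\|H\|. \tag{22}$$

Let $G^{-1}$ denote the inverse of $G$ on $e^\perp$. By (iv), (21), and (22), $\|G^{-1}\|\le E_k$.

Choose the power $\alpha$ of $\varsigma$ with $T_k^2\le1/\alpha<T_k^2/\varsigma$, and put

$$z'=z+\alpha s=Qz+\rho e,\qquad \rho=\sigma(\alpha\nu-1).$$

By (iii) and (20), $\rho<0$ at one endpoint of $I_k$, and $\rho>\sigma\ge1/E_k$ at the other. Since $\rho$ is continuous, there is a compact interval $I_{k+1}\subset I_k$ on which

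$$T_{k+1}^{-1-\eta/4}\le\rho\le T_{k+1}^{-1+\eta/4}, \tag{23}$$

with the two bounds attained at its endpoints. From now on $h_0\in I_{k+1}$.

We then have $1<\alpha\nu\le2(1-\beta)$. By (14), $\alpha\nu/\varsigma>2(1-\beta)$. Thus (17) shows that backtracking returns exactly $\alpha$. Furthermore, $e=\psi_k(z)+O(T_k^{-3/4})$ and $\rho\le T_k^{-3/4}$, so

$$z'/\|z'\|=n_k+O(T_k^{-3/4}),\qquad \|z'-z\|\le2\delta_k,\qquad 1/2\le\|z'\|\le1. \tag{24}$$

*Step 2: the choice of $y_{2k}$.* Put $e'=\psi_{k+1}(z')$. By (24) and Lemma 5,

$$|e^Te'|\ge1/4,\qquad -e'^Tz'\ge\delta_{k+1}/4.$$

The vector $e-(e^Te')e'$ has norm at most 1. Its inner product with $z'$ is $\rho-(e^Te')(e'^Tz')$, which has modulus at least $\delta_{k+1}/20$. Normalize this vector and choose its sign to obtain a unit vector $w$, continuous in $h_0$, with

$$\sigma':=w^Tz'\ge\delta_{k+1}/20,\qquad (I-ww^T)e=(e^Te')e'. \tag{25}$$

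Let $\chi=(Qw)^TG^{-1}Qw\le E_k$. For large $T$ we may define

$$\tau=\frac{\rho^2}{\sigma'+(\sigma'^2-2\chi\rho^2)^{1/2}}.$$

Then $0<\tau\le\rho^2/\sigma'$ and

$$\sigma'\tau-\chi\tau^2=\rho^2/2. \tag{26}$$

Set

$$\omega=\frac{Qz'-\tau G^{-1}Qw}{\rho}\in e^\perp,\qquad y_{2k}=2L(e+\omega).$$

We have $y_{2k}^Ts=2L^2$ and $\|\rho\omega-z'\|\le2\rho$. Hence $1/4\le\rho\|\omega\|\le2$ and

$$\Delta_k=L(e+2\omega)=\frac{2L}{\rho}\big(z'+O(\rho)\big). \tag{27}$$

Together with (23), this proves the rest of (18).

The updated matrix is

$$H'=(I-e\omega^T)G(I-\omega e^T)+\tfrac12ee^T.$$

By construction, $G(z'-\rho\omega)=\tau Qw$ and $\rho\,\omega^Tw=\sigma'-\rho\,e^Tw-\chi\tau$. Equation (26) now gives

$$H'z'=\tau Qw+\big(\rho/2-\tau\,\omega^Tw\big)e=\tau Qw+\tau(e^Tw)e=\tau w.$$

*Step 3: the short step.* The next trial step is $-\tau w$, and $\nu_{2k+1}=\tau/\sigma'\le1$. The unit step is accepted by (17). With $Q'=I-ww^T$, the new state is

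$$z''=z'-\tau w,\qquad H''=Q'H'Q'+ww^T.$$

Since $\tau\le E_k\rho^2\le2\delta_k$ and $\kappa<2$, (24) gives (i) for $k+1$. We also have $\psi_{k+1}(z'')=e'+O(E_k\rho^2)$.

Put $\Gamma=\omega^TG\omega$ and $G_1=G-G\omega\omega^TG/\Gamma$. Then

$$\frac1{E_k\rho^2}\le\Gamma\le\frac8{\rho^2},\qquad 0\preceq G_1\preceq G,\qquad G_1\omega=G_1e=0.$$

Substitution gives $H''=\Gamma\tilde v\tilde v^T+N''$, where

$$\tilde v=Q'(e-G\omega/\Gamma),\qquad N''=Q'\big(G_1+\tfrac12ee^T\big)Q'+ww^T.$$

By (21), $0\preceq N''\preceq(2-2^{-k-1})I$. Since $\|G\omega\|/\Gamma\le(2/\Gamma)^{1/2}$, (25) gives $\tilde v=(e^Te')e'+O(E_k\rho)$.

Take $h''=\Gamma\|\tilde v\|^2$ and $v''=\operatorname{sign}(e^Te')\,\tilde v/\|\tilde v\|$. Then

$$\|v''-\psi_{k+1}(z'')\|\le E_k\rho,\qquad E_k^{-1}\le h''\rho^2\le E_k.$$

These estimates and (23), including its endpoint equalities, give (ii) and (iii) for $k+1$.

By (5) and (22), $\det H'=D/2$, and

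$$\det H''=\frac{D\sigma'}{2\tau}\ge\frac{D\sigma'^2}{2\rho^2}.$$

Also $\|H''\|\le2(1+\|\omega\|)^2+1\le10/\rho^2$. With (25), this gives $\det H''/\|H''\|\ge10^{-4}\delta_{k+1}^2D$, which proves (iv) for $k+1$.

*Step 4: the infinite run.* Choose $h_0\in\bigcap_kI_k$. The two steps of cycle $k$ have total length at most $4\delta_k$, so $z_j$ converges. By (20), (24), and (27),

$$\Delta_k/\|\Delta_k\|=n_k+O(T_k^{-3/4}),\qquad s_{2j}/L_j=\bar e_j+O(E_jT_j^{-1/4}).$$

For $j\le k+J$, both errors are $o(1)\xi^j$. Lemma 5(c) therefore gives (19). $\square$

It remains to find one convex function that produces the prescribed vectors $y_{2k}$.

**Theorem 2.** *Let $\beta\in(0,1/2)$ and $\varsigma\in(0,1)$ satisfy (14), and let $m\ge1$. Suppose that either $p\ge3$ and $q>4$, or $p=2$ and $q>(7+\sqrt{17})/2$. Then there are $m$ independent linear constraints on $\mathbb R^{p+m}$, a feasible $x_0$, and a strongly convex $f\in C^\infty(\mathbb R^{p+m})$ with the following properties.*

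*(a) $0\le f(x)\le C(1+\|x\|^q)$, and $f$ is quadratic on a neighborhood of $\{f\le f(x_0)\}$.*

*(b) ALG 1–3 with BFGS and $W_0=I$ generate the same infinite sequence of feasible points, and $\|\nabla_x\mathcal L(x_k,\lambda)\|\ge1/2$ for all $k$ and $\lambda$.*

*(c) This sequence converges to a nonstationary point.*

*Proof.* First let $p\in\{2,3\}$, and take the run of Lemma 6. Define

$$\ell_k(z)=\Delta_k^Tz-L_k^2/2,\qquad R_k=\frac{L_k^2}{2\|\Delta_k\|},\qquad \phi=\max\{0,\ \sup_k\ell_k\}.$$

By (18), $R_k\ge\tfrac12T_k^{2-\kappa-3\eta}$ and $\|\Delta_k\|\le T_k^{2+\kappa+3\eta}$. For large $T$, (15) then gives $L_k\ge3$, $R_k\ge6$, $R_k\to\infty$, and

$$\|\Delta_k\|\le R_k^{q-1},\qquad \|\Delta_k\|\le L_j/8\quad(j>k+J). \tag{28}$$

We have $\ell_k(z)\le\|\Delta_k\|(\|z\|-R_k)$. Hence $\phi$ is finite and convex, vanishes for $\|z\|\le6$, and satisfies $0\le\phi(z)\le\|z\|^q$.

Now suppose that $\|z-s_{2j}\|\le3$. By (18), (19), and (28),

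$$
\begin{aligned}
\ell_j(z)&\ge L_j^2/2-3\|\Delta_j\|\ge L_j^2/4,\\
\ell_k(z)&\le3\|\Delta_k\|-L_k^2/2<0&&(k\ge j-J,\ k\ne j),\\
\ell_k(z)&\le2L_j\|\Delta_k\|\le L_j^2/4&&(k<j-J).
\end{aligned}
$$

Thus $\phi=\ell_j$ on this ball.

Let $\tilde\phi$ be the convolution of $\phi$ with a smooth even probability density supported in the unit ball, and put $F=F_0+\tilde\phi$. Then $F$ is $C^\infty$ and strongly convex, and it satisfies G2($q$). Also $F\ge F_0$, with equality for $\|z\|\le5$. Finally, $F=F_0+\ell_j$ for $\|z-s_{2j}\|\le2$. Since $\|z_{2j}\|\le1$,

$$\nabla F(z_{2j}+s_{2j})-\nabla F(z_{2j})=s_{2j}+\Delta_j=y_{2j}.$$

All accepted points lie in the unit ball, including the endpoints of the short steps, so $F$ and $F_0$ agree near them. A step size rejected for $F_0$ is also rejected for $F$, because $F\ge F_0$. The modified run is therefore a true run of (3)–(4) for $F$.

Iteration (3)–(4) is invariant under linear changes of variables. Replacing $F(z)$ by $F(H_0^{1/2}z)$ turns the initial matrix into $I$. Since $H_0\succeq I$, the gradients along the run still have norm at least $1/2$.

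For $p>3$, add half the squared norm of $p-3$ further variables that start at zero. They remain zero throughout the run. Lastly, put $x=(z,t)\in\mathbb R^p\times\mathbb R^m$, $f(x)=F(z)+\|t\|^2/2$, and $c(x)=t$. Property (a) is clear from the construction, and Lemma 1 gives (b) and (c). $\square$

**Corollary 1.** *Let $p\ge3$ and $q\ge2$, and suppose (14) holds. Consider all problems (1) with full-rank linear constraints whose reduced objective satisfies G1 and G2($q$). Each of ALG 1–3 with BFGS reaches or converges to the solution of every such problem from every feasible start if and only if $q\le4$.*

*Proof.* Combine Theorems 1 and 2. $\square$

## 5. Conclusions

For strongly convex problems with a locally Lipschitz Hessian, linear constraints, and a feasible start, quartic growth removes the need for the assumptions on iterates and matrices made in [1]. With at least three degrees of freedom and parameters satisfying (14), no larger growth exponent does so. The examples do not contradict the conditional theorem of [1], because their reduced matrices are not uniformly positive definite. They show that the algorithms can lose this property on smooth strongly convex problems.

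The failure is caused only by the location of the secant pair. If the pair is formed with $\alpha_ku_k$ instead of $u_k$, then (3) becomes the usual BFGS method with backtracking, which converges under G1 alone by [6].

Two cases remain open. For $p=2$ and parameters satisfying (14), we have shown only that the critical exponent lies between $4$ and $(7+\sqrt{17})/2\approx5.56$. For parameters violating (14), Theorem 1 holds, but our construction does not apply.

## Data Availability

No data or numerical computations were used.
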